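\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dl}{\hat{\delta}_{lm}}
\newtheorem{lemma}{Lemma}[section]

\title{A short proof of the error bounds for the log-mean entropy sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the log-mean estimator of Clifford and Cosma, which approximates the
Shannon entropy of a data stream from $k$ skewed stable random projections. Their
main theorem gives a normal limit for the error, and exponential tail bounds whose
constants tend to $2(4^\zeta-1)/\zeta^2$, where $\zeta\le1$ indexes the estimator.
We give a short, self-contained proof. One contour integral gives the moments of
the sketch directly from the formula that simulates it. These moments are
dominated by those of the gamma distribution with the same mean and variance. Each
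tail bound then needs only one explicit value of the Chernoff parameter, and the
central limit theorem identifies the limiting constant. The proof uses no theory
of stable laws, no limit in the index of stability, and no exchange of a limit with
a supremum. It also gives closed-form bounds. For $\zeta=1$ and $\epsilon\le1$, a
sketch of size $k\ge9.5\,\epsilon^{-2}\log(2/\rho)$ has additive error below
$\epsilon$ with probability exceeding $1-\rho$.
\end{abstract}

\section{INTRODUCTION}

The Shannon entropy is a standard summary of a data stream, used for example to
detect changes in network traffic. When there are too many item types to count
separately, it has to be recovered from a small random synopsis, or
\emph{data sketch}. Clifford and Cosma (2013) found a particularly simple way to do
this: project the stream onto maximally skewed stable variables of index 1,
exponentiate, average, and take the logarithm.

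Their analysis is less direct than their algorithm. The moments of the sketch come
from a singular limit of positive $\alpha$-stable variables as $\alpha\to1$. The
tail constants are defined by optimizing an infinite series. They are studied by a
second limiting argument for small errors, and numerically otherwise.

This paper proves the same theorem without those steps. We work at index 1
throughout, and replace the study of the series by an elementary inequality
between its successive coefficients.

\subsection{Notation and terminology}

A stream consists of pairs $(i_t,d_t)$, $t=1,\dots,T$, with type
$i_t\in\{1,\dots,N\}$, quantity $d_t\in\mathbb{R}$, and $N\le T$. Let $a_i$ be the
total quantity of type $i$. In the relaxed strict-turnstile model, the $a_i$ are
non-negative, and not all zero, at the time of estimation. Put
\[
p_i=\frac{a_i}{a_1+\dots+a_N},\qquad \delta=\sum_{i=1}^N p_i\log p_i,
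\]
so that the entropy is $H(p)=-\delta$. Logarithms and complex powers take their
principal values, with $0\log0=0$ and $0^0=1$. For a fixed $\zeta>0$ we write
\[
v=4^\zeta-1,\qquad \sigma^2=v/\zeta^2 .
\]

\subsection{Data sketching and the stable distribution}

Let $U$ be uniform on $(0,\pi)$, and let $W$ be an independent exponential variable
with mean 1. The sketch is built from copies of
\begin{equation}\label{sampler}
X=\log\bigl(W A(U)\bigr),\qquad A(u)=\frac{\sin u}{u}\,e^{u\cot u}.
\end{equation}
This is the simulation formula in Table 1 of Clifford and Cosma (2013), with
$U=\pi/2-W_1$ and $W=W_2$. As they do, we write $F(x;1,-1,\pi/2,\mu)$ for the stable
law with characteristic function
\[
\exp\Bigl(-\frac{\pi}{2}|\theta|+\mathrm{i}\theta\log|\theta|
+\mathrm{i}\mu\theta\Bigr)
=(\mathrm{i}\theta)^{\mathrm{i}\theta}e^{\mathrm{i}\mu\theta}.
\]
We do not assume that $X$ is stable; this will come out of the proof.

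Take independent copies $X_{ij}$ of $X$. In one pass, the algorithm accumulates
$\sum_t d_t$ and the $k$ counters $\sum_t d_tX_{i_tj}$. Dividing gives
$y_j=\sum_i p_iX_{ij}$ for $j=1,\dots,k$. The \emph{log-mean estimator} of
$\delta$ is
\[
\dl(\zeta)=\frac1\zeta\log\Bigl(\frac{1}{k\zeta^{\zeta}}
\sum_{j=1}^k e^{\zeta y_j}\Bigr).
\]

\subsection{Related work}

The closest work is the original proof of Clifford and Cosma (2013), and we know of
no simpler published analysis. We keep their reduction to a sample mean, and their
use of the delta method and the Chernoff bound. Li (2010) treats a related
estimator with $\alpha<1$, again through series that are optimized numerically.
Jayaram and Woodruff (2019) build on the Clifford--Cosma sketch to save space and
communication when there are no deletions.

The facts about $X$ in Lemma~\ref{moments} are classical. For the representation
\eqref{sampler}, see Chambers et al.\ (1976) and Zolotarev (1986). For exponential
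moments of skewed stable laws, see Samorodnitsky and Taqqu (1994, Section 1.2). The
value of $\int_0^\pi A(u)^s\,du$ was conjectured by Nuttall (1985), and proved by
Bouwkamp (1986) with a Hankel contour. Kalugin et al.\ (2011) give the history and
the connection with the Lambert function. We borrow Bouwkamp's idea and write out
the calculation in full.

Agrawal (2020) bounds a moment generating function by that of a gamma law in a
different problem, the relative entropy of a multinomial sample. We have not seen
such a comparison made for the entropy sketch. Our left tail estimate is the usual
argument for Bernstein's inequality, and testing a tail bound against the normal
limit is also a familiar device.

\subsection{Our contributions}

Clifford and Cosma state their main theorem as a chain of four lemmas, whose
numbering we keep. The theorem says that $\sqrt k(\dl(\zeta)-\delta)$ is
asymptotically ${\rm Normal}(0,\sigma^2)$ and that, for $\zeta\le1$, its error has
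tails below $\exp(-k\epsilon^2/G_R)$ and $\exp(-k\epsilon^2/G_L)$. Here $G_R$ and
$G_L$ are the optimal Chernoff constants, and both tend to $2\sigma^2$ as
$\epsilon\to0$. We prove this with the same constants and parameter ranges, and
simplify the proof in three places.
\begin{itemize}
\item A single integral gives $\E e^{sX}=s^s$ (Lemma~\ref{moments}). It replaces
the two limits in $\alpha$, one for characteristic functions and one for moments.
It also replaces the results quoted from stable theory, including the correctness
of the simulation formula.
\item The inequality $(n+1)^{n+1}/n^n\le1+3n$ bounds the moment generating function
by that of a gamma law. The right tail bound follows in closed form, with
$G_R<2\sigma^2$ for \emph{every} $\epsilon>0$ (Lemma~\ref{tails}).
\item The Chernoff optimization is never analyzed. One trial value bounds each
constant from above, and the normal limit, already proved, bounds it from below as
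$\epsilon\to0$.
\end{itemize}
The original paper also reports simulations and a numerical value for a Fisher
information. We neither use nor recompute these.

\section{THE LOG-MEAN ESTIMATOR}

\subsection{Moments of the random projections}

\begin{lemma}\label{moments}
The variable $X$ in \eqref{sampler} satisfies $\E e^{sX}=s^s$ for all complex $s$
with $\operatorname{Re}s\ge0$. In particular, $X\sim F(x;1,-1,\pi/2,0)$.
\end{lemma}
\begin{proof}
The calculation is in the appendix.
\end{proof}

Multiplying these moments together produces the entropy.

\begin{lemma}\label{shift}
Each $y_j$ is distributed as $X+\delta$, that is, $y_j\sim F(y;1,-1,\pi/2,\delta)$.
\end{lemma}
\begin{proof}
For $\operatorname{Re}s\ge0$, independence gives
$\E e^{sy_j}=\prod_i(sp_i)^{sp_i}=s^se^{s\delta}$. Now take $s$ imaginary.
\end{proof}

\subsection{The limiting distribution of the estimator}

Put $V_j=\zeta^{-\zeta}e^{\zeta(y_j-\delta)}$. These are independent copies of
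$V=(WA(U)/\zeta)^\zeta$, a variable with support $[0,\infty)$. By the definition of
the estimator and Lemma~\ref{moments},
\begin{equation}\label{reduce}
\dl(\zeta)-\delta=\frac1\zeta\log\frac{V_1+\dots+V_k}{k},
\qquad \E V^n=n^{\zeta n}\quad(n=0,1,2,\dots).
\end{equation}
Thus $V$ has mean 1 and variance $v$.

\begin{lemma}\label{clt}
For every $\zeta>0$, $\sqrt k\,(\dl(\zeta)-\delta)\to{\rm Normal}(0,\sigma^2)$ in
distribution as $k\to\infty$.
\end{lemma}
\begin{proof}
Apply the central limit theorem to the average in \eqref{reduce}, and then the delta
method to $x\mapsto\zeta^{-1}\log x$ at $x=1$.
\end{proof}

This centred limit is what Clifford and Cosma mean by asymptotic unbiasedness. It
also gives their expression $\zeta^2/\{\mathrm{I}\,(4^\zeta-1)\}$ for the asymptotic
relative efficiency, where $\mathrm{I}$ is the Fisher information about $\delta$ in
one projection.

\section{TAIL BOUNDS AND SPACE COMPLEXITY}

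Let $M(t)=\E e^{tV}\in(0,\infty]$ and $Q(t,\epsilon)=te^{\zeta\epsilon}-\log M(t)$.
For $\epsilon>0$, define
\[
G_R=\frac{\epsilon^2}{\sup_{t>0}Q(t,\epsilon)},\qquad
G_L=\frac{\epsilon^2}{\sup_{t>0}Q(-t,-\epsilon)} .
\]

\begin{lemma}\label{tails}
Let $0<\zeta\le1$. For all $\epsilon>0$ and $k\ge1$,
\begin{equation}\label{chernoff}
\P\bigl(\dl(\zeta)-\delta\ge\epsilon\bigr)<e^{-k\epsilon^2/G_R},\qquad
\P\bigl(\dl(\zeta)-\delta\le-\epsilon\bigr)<e^{-k\epsilon^2/G_L}.
\end{equation}
With $a=1-e^{-\zeta\epsilon}$, the exponents satisfy
\begin{equation}\label{explicit}
\frac{\epsilon^2}{G_R}\ge\frac{e^{\zeta\epsilon}-1-\zeta\epsilon}{v}
>\frac{\epsilon^2}{2\sigma^2},\qquad
\frac{\epsilon^2}{G_L}\ge\frac{a^2}{2(v+a)} .
\end{equation}
As $\epsilon\to0$, both constants converge to $2\sigma^2=2(4^\zeta-1)/\zeta^2$.
\end{lemma}
\begin{proof}
The argument is in the appendix.
\end{proof}

Clifford and Cosma write $M(t)$ as the series $\sum_n t^nn^{\zeta n}/n!$. By
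\eqref{reduce}, the two agree for all $t$ if $\zeta<1$, and for $|t|<1/e$ if
$\zeta=1$. In the latter case their proof restricts the supremum to $t<1/e$. Our
proof applies unchanged under that convention, because both of its trial values of
$t$ are then below $1/3$.

For $\zeta=1$ and $\epsilon\le1$ we have $\epsilon/2\le a<1$, so \eqref{explicit}
gives $G_R<6$ and $G_L\le32$. Hence $k=O(\epsilon^{-2}\log(2/\rho))$ projections
ensure that
\[
\P\bigl(|\dl(1)-\delta|\ge\epsilon\bigr)<\rho .
\]
For fixed $\rho$ and $d_t\in\{-1,1\}$, the standard derandomization of Indyk (2006)
turns this into a bound of $O(\epsilon^{-2}\log T\log(T/\epsilon))$ bits. The
complements at the end of the appendix recall that step. They also improve 32 to
9.5, the constant previously obtained by numerical optimization.

\section{CONCLUSION}

The guarantees for the log-mean estimator rest on two facts. The simulated variable
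satisfies $\E e^{sX}=s^s$, and for $\zeta\le1$ the moments $n^{\zeta n}$ are at most
those of a gamma variable with the same mean and variance. The first fact makes the
entropy a location parameter. The second controls the right tail without any loss
in the variance, which is why it gives the sharp constant directly. The left tail
needs only positivity and the variance.

\subsubsection*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item R.~Agrawal (2020). Finite-sample concentration of the multinomial in relative
entropy. arXiv:1904.02291.
\item C.~J. Bouwkamp (1986). Solution to Problem 85-16. \emph{SIAM Review}, 28.
\item J.~M. Chambers, C.~L. Mallows, and B.~W. Stuck (1976). A method for simulating
stable random variables. \emph{Journal of the American Statistical Association},
71:340--344.
\item P.~Clifford and I.~A. Cosma (2013). A simple sketching algorithm for entropy
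estimation over streaming data. \emph{AISTATS}, PMLR 31:196--206. arXiv:0908.3961.
\item P.~Indyk (2006). Stable distributions, pseudorandom generators, embeddings,
and data stream computation. \emph{Journal of the ACM}, 53:307--323.
\item R.~Jayaram and D.~P. Woodruff (2019). Towards optimal moment estimation in
streaming and distributed models. arXiv:1907.05816.
\item G.~A. Kalugin, D.~J. Jeffrey, and R.~M. Corless (2011). Stieltjes, Poisson and
other integral representations for functions of Lambert $W$. arXiv:1103.5640.
\item P.~Li (2010). On practical algorithms for entropy estimation and the improved
sample complexity of compressed counting. arXiv:1004.3782.
\item N.~Nisan (1992). Pseudorandom generators for space-bounded computation.
\emph{Combinatorica}, 12:449--461.
\item A.~H. Nuttall (1985). Problem 85-16: A conjectured definite integral.
\emph{SIAM Review}, 27.
\item G.~Samorodnitsky and M.~S. Taqqu (1994). \emph{Stable Non-Gaussian Random
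Processes}. Chapman \& Hall.
\item V.~M. Zolotarev (1986). \emph{One-Dimensional Stable Distributions}. American
Mathematical Society.
\end{list}

\subsubsection*{APPENDIX - SUPPLEMENTARY MATERIAL}

\paragraph{Proof of Lemma~\ref{moments}}
Let $0<s<1$. The curve
\[
w(u)=u\cot u+\mathrm{i}u=\frac{u}{\sin u}\,e^{\mathrm{i}u},\qquad -\pi<u<\pi,
\]
runs from $-\infty-\mathrm{i}\pi$ through 1 to $-\infty+\mathrm{i}\pi$, and on it
$e^{sw}w^{-s}=A(u)^s$. Since $A$ is even and $w'(u)-\mathrm{i}$ is odd, the first
equality below holds:
\[
\E A(U)^s=\frac1{2\pi\mathrm{i}}\int e^{sw}w^{-s}\,dw
=\frac{\sin\pi s}{\pi}\int_0^\infty e^{-sr}r^{-s}\,dr
=\frac{s^{s-1}}{\Gamma(s)} .
\]
The second is Cauchy's theorem, which moves the curve onto the two sides of the
negative real axis. This is allowed because the integrand decays exponentially as
$\operatorname{Re}w\to-\infty$ and is $O(|w|^{-s})$ at 0. The third uses
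$\Gamma(s)\Gamma(1-s)=\pi/\sin\pi s$. Multiplying by $\E W^s=s\Gamma(s)$ gives
$\E e^{sX}=s^s$.

Since $0<e^X\le eW$, dominated convergence shows that $\E e^{sX}$ is continuous for
$\operatorname{Re}s\ge0$ and holomorphic for $\operatorname{Re}s>0$. So is $s^s$,
and the identity extends to the closed half-plane. \qed

\paragraph{Proof of Lemma~\ref{tails}}
\emph{The Chernoff bound.} By \eqref{reduce}, the two events in \eqref{chernoff} are
$\{S\ge0\}$ for $S=\sum_j(V_j-e^{\zeta\epsilon})$ and for
$S=\sum_j(e^{-\zeta\epsilon}-V_j)$. The corresponding values of $\E e^{tS}$ are
$e^{-kQ(t,\epsilon)}$ and $e^{-kQ(-t,-\epsilon)}$. So \eqref{chernoff} is Markov's
inequality, optimized over $t>0$. It is strict because $\E e^{tS}-\P(S\ge0)$ is at
least $\E[e^S;S<0]>0$ for $t\le1$, and at least $\E[S;S>0]>0$ for $t\ge1$.

\medskip\noindent
\emph{The right tail.} Let $n\ge1$. The binomial expansion of $(1+1/n)^n$ begins
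$1+1$, and each later term is at most $(n-1)/(2n)$ times the one before. Summing the
geometric series gives $(1+1/n)^n\le1+2n/(n+1)$. Therefore
\[
\frac{\E V^{n+1}}{\E V^n}=\bigl[(n+1)(1+1/n)^n\bigr]^\zeta
\le(1+3n)^\zeta\le1+nv .
\]
The last step holds because the concave function $(1+3x)^\zeta$ meets the line
$1+xv$ at $x=0$ and $x=1$. Since $\E V=1$, multiplying these ratios gives
\[
M(t)\le\sum_{n=0}^\infty\frac{t^n}{n!}\prod_{m=0}^{n-1}(1+mv)=(1-vt)^{-1/v},
\qquad 0<t<1/v .
\]
This is the moment generating function of the gamma law with mean 1 and variance
$v$. At $t=a/v$ we have $1-vt=e^{-\zeta\epsilon}$, and so
$Q(t,\epsilon)\ge(e^{\zeta\epsilon}-1-\zeta\epsilon)/v$.

\medskip\noindent
\emph{The left tail.} Take $t=a/(v+a)\in(0,1)$. For $x\le t$, Taylor's theorem and
$e^t\le1/(1-t)$ give $e^x\le1+x+x^2/\{2(1-t)\}$. Substitute $x=t(1-V)$ and take
expectations:
\[
e^tM(-t)\le1+\frac{vt^2}{2(1-t)}=1+\frac{at}2 .
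\]
Hence $Q(-t,-\epsilon)=at-\log\{e^tM(-t)\}\ge at/2$. This completes
\eqref{explicit}.

\medskip\noindent
\emph{The limit.} Let $G$ be either constant, and let $\epsilon\to0$. Since
$a/\epsilon\to\zeta$, \eqref{explicit} gives $\liminf1/G\ge1/(2\sigma^2)$. For the
reverse inequality, fix $z>0$ and take $k=\lceil z^2\sigma^2/\epsilon^2\rceil$ in
\eqref{chernoff}; note that $G$ does not depend on $k$. By Lemma~\ref{clt}, the tail
probability tends to $\Phi(-z)$, where $\Phi$ is the standard normal distribution
function. Thus
\[
\limsup_{\epsilon\to0}\frac1G\le\frac{-\log\Phi(-z)}{z^2\sigma^2},
\]
and the right side tends to $1/(2\sigma^2)$ as $z\to\infty$. \qed

\paragraph{Complements}
The proof of the main theorem is now complete. The following remarks recover the
side statements of the original paper.

\medskip\noindent
\emph{(a) The limit in $\alpha$.} Let $\Delta=1-\alpha\in(0,1)$, and let $Z_\alpha$
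be positive stable, with $\E e^{-\lambda Z_\alpha}=e^{-\lambda^\alpha}$ for
$\operatorname{Re}\lambda\ge0$. Put $Y_\alpha=(1-Z_\alpha)/\Delta+\log\Delta$. For
imaginary $s\ne0$, as $\Delta\to0$,
\[
\E e^{sY_\alpha}
=\exp\Bigl\{s\log\Delta+\frac s\Delta\bigl(1-e^{-\Delta\log(s/\Delta)}\bigr)\Bigr\}
=\exp\bigl\{s\log s+O(\Delta\log^2\Delta)\bigr\}.
\]
By Lemma~\ref{moments} and L\'evy's continuity theorem, $Y_\alpha\to X$ in
distribution.

\medskip\noindent
\emph{(b) The condition $\zeta\le1$ is necessary.} The right tail probability is at
least
\[
\P(V_1\ge ke^{\zeta\epsilon})\ge\P\bigl(A(U)\ge1\bigr)
\exp\bigl(-\zeta e^\epsilon k^{1/\zeta}\bigr).
\]
The first factor is positive since $A(0+)=e$. For $\zeta>1$, the decay in $k$ is
therefore slower than exponential.

\medskip\noindent
\emph{(c) The constant 9.5.} Let $\zeta=1$. We use a classical series for the Lambert
function. For small $r>0$, expanding and evaluating an $n$th finite difference gives
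\[
M(-re^r)=\sum_{j\ge0}\frac{(-jr)^je^{jr}}{j!}
=\sum_{n\ge0}\frac{r^n}{n!}\sum_{j=0}^n(-1)^j\binom nj j^n
=\sum_{n\ge0}(-r)^n=\frac1{1+r}.
\]
The two ends are analytic in $r>0$, so they agree for all $r>0$. For $\epsilon\le1$
and $r=\epsilon/3$,
\[
Q(-re^r,-\epsilon)=\log(1+r)-re^{-2r}\ge r\,h(r),\qquad h(r)=1-\frac r2-e^{-2r}.
\]
As $h$ is concave and $h(0)=0$, we have $h(r)\ge\epsilon\,h(1/3)>0.319\,\epsilon$.
With the supremum taken over all $t>0$, this gives $G_L<3/0.319<9.5$. So
$k\ge9.5\,\epsilon^{-2}\log(2/\rho)$ suffices.

\medskip\noindent
\emph{(d) Counting bits.} We follow Indyk (2006). Fix $\rho$, let $\zeta=1$,
$\epsilon\le1$ and $d_t\in\{-1,1\}$, and choose $k=O(\epsilon^{-2})$ for failure
probability $\rho/3$. Each $X_{ij}$ is a function of two uniform variables on
$(0,1)$. Except with probability $\rho/3$, all of these lie in $[\eta,1-\eta]$, where
$\eta=\rho/(12Nk)$. On $[\eta/2,1-\eta/2]^2$ the function and its gradient are
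$O(\eta^{-2})$. Hence $O(\log(T/\epsilon))$ random bits give each $X_{ij}$ to within
$\epsilon$, as a fixed-point number of that length (clipped on the exceptional
event). Each $y_j$, and therefore the estimate, moves by at most $\epsilon$.

We use Nisan's (1992) theorem in the following form. Suppose a computation reads $N$
blocks of $b\ge\log N$ random bits once, in order, and keeps $b$ bits between blocks.
An explicit generator, whose seed and workspace take $O(b\log N)$ bits, can supply
any block on demand, and it changes the law of the final state by at most $2^{-b}$ in
total variation.

A counter does not depend on the order of the stream. After sorting by type, it is
such a computation with $b=O(\log(T/\epsilon))$. Independent seeds for the $k$
counters add at most $k2^{-b}$ to the failure probability, which is below $\rho/3$
for a suitable $b$ of this order. After rescaling $\epsilon$, the total space is
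$O(\epsilon^{-2}\log T\log(T/\epsilon))$ bits. For integer updates with $|d_t|\le D$,
replace $T$ by $DT$.

\end{document}
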